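# Dimension Thresholds for Approximating Student Copulas by Mixtures of Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of Gaussian copulas with covariate-dependent weights have been proposed as a nonparametric model for conditional dependence, and bivariate simulations suggest that they also fit Student copulas well. We study how far this extends as the number $m$ of responses grows. If the degrees of freedom $\nu$ stay in a compact subset of $(0,\infty)$ and the eigenvalues of the correlation matrix stay away from zero, the total variation distance from the Student copula to the whole mixture class tends to one. If $\nu\to\infty$, the distance passes from one to zero at a power of $m$. For well-conditioned correlation matrices at squared Frobenius distance of order $m$ from the identity, the threshold is $\nu\asymp m^{1/2}$, provided the components may have smaller eigenvalues than the target. For the identity matrix, the threshold depends on the eigenvalue floor $\lambda_0$ of the components: it is $m^{1/4}$ if $\lambda_0\le1/3$ and $m^{1/3}$ if $1/3<\lambda_0<1$. With only $e^{O(\sqrt m)}$ components, the threshold for well-conditioned targets is $m$, as it is for a single Gaussian copula.

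## 1. Introduction

### 1.1 Background and Motivation

Jeong and Jeong (2026) model the dependence among $m$ responses at a covariate value $t\in\mathcal T$ by
$$
C(\cdot\,;t)=\sum_{h=1}^\infty\pi_h(t)\,C_G(\cdot\,;\mathbf R_h),\qquad \mathbf R_h\in\mathcal Q^m(\lambda_0).\tag{1}
$$
Here $C_G$ is the Gaussian copula, and $\mathcal Q^m(\lambda_0)$ consists of the $m\times m$ correlation matrices with all eigenvalues at least $\lambda_0$. Their Theorems 1 and 2 show that (1) approximates, in $L^1$ and uniformly in $t$, every continuously varying Gaussian copula or mixture of Gaussian copulas. To test the model outside this class, they simulate from bivariate Student copulas with five degrees of freedom. They note that these copulas are not exactly of the form (1), but report that the model approximates them well. Since the model is designed for many responses, it matters whether this finding persists as $m$ grows.

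The limitations of Gaussian copula mixtures known to us do not answer this question. The closest result is due to Khaled and Kohn (2017), who show that a copula without radial symmetry lies at positive distance from all mixtures of elliptical copulas. Student copulas, however, are radially symmetric. Klötergens et al. (2026) add a constraint on the density at the center of the cube. Manner and Segers (2011) study the tails of bivariate correlation mixtures, and Sarmanov and Bratoeva (1967) characterize bivariate Gaussian correlation mixtures through their Hermite expansions. Such results can exclude exact representation in a fixed dimension, but they do not determine how the best attainable error depends on $m$.

The difficulty is that the mixture class becomes much richer with the dimension. A Student vector is a Gaussian vector multiplied by one random scale. Every component of (1) has unit variances, so it has no scale to vary. Nevertheless, a correlation matrix with large eigenvalues produces a fluctuating sample variance, and mixing over its eigenvectors can hide the source of the fluctuation. The problem is to find how accurately this mechanism, or any other, can imitate a common scale.

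### 1.2 Contributions

We first show that the approximation fails completely for fixed $\nu$. As $m\to\infty$, a Student copula whose correlation eigenvalues stay away from zero becomes singular to all Gaussian copula mixtures, even those with singular components. Thus the approximation theorems for (1) cannot be extended to these copulas with any nontrivial dimension-free error bound.

We then determine how fast $\nu$ must grow for approximation to become possible. In each row of Table 1, the best total variation error tends to one if $\nu$ is of smaller order than the threshold, and to zero if it is of larger order.

**Table 1.** Thresholds for a Student copula whose correlation matrix $\mathbf P$ has eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.

| Mixtures allowed | Target | Threshold for $\nu$ |
|---|---|---|
| At most $e^{O(\sqrt m)}$ components, no eigenvalue floor | Any such $\mathbf P$ | $m$ |
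| Any number of components, $\lambda_0<\lambda$ | $\lVert\mathbf P-\mathbf I\rVert_F^2\asymp m$ | $m^{1/2}$ |
| Any number of components, $1/3<\lambda_0<1$ | $\mathbf P=\mathbf I$ | $m^{1/3}$ |
| Any number of components, $0\le\lambda_0\le1/3$ | $\mathbf P=\mathbf I$ | $m^{1/4}$ |

The upper bounds in the last three rows use explicit random correlation matrices. The matching lower bounds use polynomials of degree four that nearly vanish under the Student copula but cannot do so under any Gaussian copula.

Several tools are borrowed. We use the anti-concentration inequality of Carbery and Wright (2001). The fourth-moment step in Lemma S3 follows the idea of the Welch (1974) bound. One construction rests on the near-normality of coordinates on a sphere, as studied by Diaconis and Freedman (1987). The other is analyzed by the second-moment method familiar from covariance testing (e.g., Cai and Ma, 2013).

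Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. Auxiliary lemmas and all proofs are in the supplement.

## 2. Modeling Framework

Let $C_\nu(\cdot\,;\mathbf P)$ be the Student copula with $\nu>0$ degrees of freedom and positive definite correlation matrix $\mathbf P$. Lowercase $c_\nu$ and $c_G$ denote densities. We allow $\lambda_0\in[0,1)$, so that $\mathcal Q^m(0)$ contains all correlation matrices. The total variation distance $d_{\rm TV}$ is normalized to lie in $[0,1]$. Define
$$
\Delta_m(\nu,\mathbf P;\lambda_0)=\inf_K\, d_{\rm TV}\Big(C_\nu(\cdot\,;\mathbf P),\int C_G(\cdot\,;\mathbf R)\,K(d\mathbf R)\Big),
$$
where $K$ ranges over the probability measures on $\mathcal Q^m(\lambda_0)$. Let $\Delta_{m,H}(\nu,\mathbf P)$ be the same infimum over measures supported on at most $H$ points of $\mathcal Q^m(0)$.

The quantity $\Delta_m$ determines the approximation error of the conditional model.

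**Proposition 1.** *Let $\mathcal T\subset\mathbb R$ be compact and $\lambda_0\in(0,1)$. Let $\nu(t)>0$ and the positive definite correlation matrix $\mathbf P(t)$ be continuous in $t$. Then*
$$
\inf\,\sup_{t\in\mathcal T}\Big\|c_{\nu(t)}(\cdot\,;\mathbf P(t))-\sum_{h=1}^H\pi_h(t)c_G(\cdot\,;\mathbf R_h)\Big\|_{L^1[0,1]^m}=2\sup_{t\in\mathcal T}\Delta_m(\nu(t),\mathbf P(t);\lambda_0),
$$
*where the infimum is over finite $H$, matrices $\mathbf R_h\in\mathcal Q^m(\lambda_0)$, and continuous weights.*

We therefore suppress $t$. We also apply $\Phi^{-1}$ to each coordinate, which preserves total variation. The Gaussian copula then becomes $\mathrm N_m(\mathbf 0,\mathbf R)$, and the Student copula becomes the law of the vector $\mathbf Z$ given by
$$
Z_k=T(\sqrt s\,G_k),\qquad T=\Phi^{-1}\circ F_\nu,\qquad \mathbf G\sim\mathrm N_m(\mathbf 0,\mathbf P),\qquad s\sim\nu/\chi^2_\nu.\tag{2}
$$
Here $s$ and $\mathbf G$ are independent, and $F_\nu$ is the Student distribution function.

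## 3. Approximation of Student Copulas via Mixtures of Gaussian Copulas

### 3.1 Bounded Degrees of Freedom

The first result places no restriction on the components and allows the target to be strongly correlated.

**Theorem 1.** *Fix $\lambda\in(0,1]$ and $0<\nu_1\le\nu_2<\infty$. Then*
$$
\lim_{m\to\infty}\ \inf_{\nu\in[\nu_1,\nu_2]}\ \inf_{\mathbf P\in\mathcal Q^m(\lambda)}\Delta_m(\nu,\mathbf P;0)=1.
$$

For such targets, every estimate of the form (1), including every posterior draw and the posterior mean, has $L^1$ error $2-o(1)$ at every covariate value. This holds for every prior and sample size. It also holds for mixtures of a fixed number of such Student copulas, because $\int\min(\sum_jw_jp_j,q)\le\sum_j\int\min(p_j,q)$ for mixture weights $w_j$.

### 3.2 Growing Degrees of Freedom

**Standing assumptions for Theorems 2–4.** As $m\to\infty$, we have $\nu=\nu_m\to\infty$, and $\mathbf P=\mathbf P_m$ is a correlation matrix with eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. The floor $\lambda_0\in[0,1)$ is fixed. We write $x\ll y$ for $x/y\to0$.

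**Theorem 2.** *Let $\kappa=1/4$ if $\lambda_0\le1/3$, and $\kappa=1/3$ if $\lambda_0>1/3$.*

*(i) If $\nu\gg m^\kappa$, then $\Delta_m(\nu,\mathbf I;\lambda_0)\to0$.*

*(ii) If $\nu\ll m^\kappa$, then $\Delta_m(\nu,\mathbf P;\lambda_0)\to1$. In particular, this holds for $\mathbf P=\mathbf I$.*

Part (i) is attained by mixing over
$$
\mathbf R=(1-\theta)\mathbf I+\theta(\mathbf u_j^\top\mathbf u_k)_{j,k\le m},\qquad\theta=\min\{2/3,\,1-\lambda_0\},\tag{3}
$$
where the $\mathbf u_k$ are independent and uniform on the unit sphere of $\mathbb R^r$, with $r=\lceil\theta^2\nu\rceil$.

An informal calculation explains the exponents. Under both the target and this mixture, the coordinates are i.i.d. given one latent variable. Their conditional variance is $1+a$, with $a$ of order $\nu^{-1/2}$. To first order in $1/\nu$, the conditional fourth cumulants are, respectively,
$$
-\frac6\nu(1+a)^3\qquad\text{and}\qquad-\frac6\nu\Big(1+\frac a\theta\Big)^2.
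$$
The terms linear in $a$ agree only when $\theta=2/3$, which requires eigenvalues as small as $1/3$. The discrepancy is then of order $\nu^{-2}$, and otherwise it is of order $\nu^{-3/2}$. Comparing these with $m^{-1/2}$ gives the two thresholds. Part (ii) shows that no other mixing distribution improves on them.

When the target has a nonvanishing amount of correlation per response, an obstruction already appears at order $\nu^{-1}$.

**Theorem 3.**

*(i) If $\nu\gg m^{1/2}$ and $\lambda_0<\lambda$, then $\Delta_m(\nu,\mathbf P;\lambda_0)\to0$.*

*(ii) If $\nu\ll m^{1/2}$ and $\liminf\|\mathbf P-\mathbf I\|_F^2/m>0$, then $\Delta_m(\nu,\mathbf P;0)\to1$.*

The theorem covers, for example, $P_{jk}=\rho^{|j-k|}$ with fixed $0<|\rho|<1$. The last result shows that these gains over a single Gaussian copula require very many components.

**Theorem 4.**

*(i) If $\nu\gg m$, then $\Delta_{m,1}(\nu,\mathbf P)\to0$.*

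*(ii) If $\nu\ll m$ and $\log H\ll m/\sqrt\nu$, then $\Delta_{m,H}(\nu,\mathbf P)\to1$.*

Part (i) is elementary and is included for comparison. Part (ii) applies to every fixed truncation of (1), and more generally whenever $\log H=O(\sqrt m)$.

## 4. Discussion

The good fit of (1) to bivariate Student copulas does not persist in high dimension. Mixing can lower the required degrees of freedom from order $m$ to order $m^{1/4}$, but no further for any well-conditioned target. The eigenvalue floor, which enters the earlier approximation theorems as a regularity condition, can change this exponent.

The results are asymptotic and do not conflict with the simulations of Jeong and Jeong (2026). The upper bounds carry over to arbitrary marginals, since discretization cannot increase total variation. The lower bounds concern the copula, or equivalently the joint law with given continuous marginals. We have not obtained a rate in Theorem 1, the limits when $\nu$ is exactly of threshold order, or thresholds for matrices $\mathbf P$ with unbounded spectrum.

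---

# Supplement

## S1. Auxiliary Results

Put $\varepsilon=1/\nu$. Let $g$ denote a standard normal variable, $\phi_v$ the $\mathrm N(0,v)$ density, $\phi=\phi_1$, and $\mathrm{He}_n$ the monic Hermite polynomials. For matrices, $\|\cdot\|$ is the operator norm. The symbol $O_*(\delta)$ denotes a function of a real variable $x$ bounded in absolute value by $C\delta(1+|x|)^C$. Constants $c,C>0$ do not depend on $m$ or $\nu$.

We use four standard facts.

**(F1)** If $\mathbf R$ is a correlation matrix and $\mathbf Y\sim\mathrm N_m(\mathbf 0,\mathbf R)$, then
$$
\operatorname{Var}\Big(\frac1m\sum_kf(Y_k)\Big)\le\frac{\|\mathbf R\|}m\operatorname{Var}f(g).
$$
Indeed, Mehler's formula gives $\operatorname{Cov}(f(Y_j),f(Y_k))=\sum_{n\ge1}f_n^2R_{jk}^n$ in terms of the orthonormal Hermite coefficients $f_n$. Also, $\sum_{j,k}R_{jk}^n\le m\|\mathbf R\|$ for every $n\ge1$.

**(F2)** If $S$ is a nonzero polynomial of degree at most four in a standard Gaussian vector, then
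$$
\Pr(|S|\le u)\le C(u/\|S\|_2)^{1/4},
$$
where $\|S\|_2^2=\mathbb ES^2$ and $C$ is absolute (Carbery and Wright, 2001, Theorem 8).

**(F3)** A function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If $f$ is $L$-Lipschitz, then $\Pr(f-\mathbb Ef\ge u)\le e^{-u^2/(2L^2)}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

**(F4)** If $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2\succeq\lambda'\mathbf I$ with $\lambda'>0$, then
$$
d_{\rm TV}(\mathrm N(\mathbf 0,\boldsymbol\Sigma_1),\mathrm N(\mathbf 0,\boldsymbol\Sigma_2))\le C\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|_F/\lambda'.
$$
This follows from Pinsker's inequality, as in the proof of Theorem 1 of Jeong and Jeong (2026).

### S1.1 The Normal Score Transformation

**Lemma S1.** *For every $\nu>0$, the map $T$ is an odd bijection of $\mathbb R$ with $0<T'\le1$. For large $\nu$ and all $x\in\mathbb R$,*
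$$
T(x)=x-\frac\varepsilon4(x^3+x)+O_*(\varepsilon^2),\qquad\log T'(x)=-\frac\varepsilon4(3x^2+1)+O_*(\varepsilon^2).
$$

*Proof.* In the first sentence only $T'\le1$ needs proof. Let $w=s^{-1/2}$ and $f_\nu=F_\nu'$. Then $\mathbb Ew\le1$ and $F_\nu(x)=\mathbb E\Phi(wx)$. Since $\phi(wx)$ is nonincreasing in $w$ and $\phi\circ\Phi^{-1}$ is concave,
$$
f_\nu(x)=\mathbb E[w\phi(wx)]\le\mathbb E\phi(wx)\le\phi(T(x)).
$$
Hence $T'=f_\nu/\phi(T)\le1$.

Stirling's formula and the bound $|\log(1+y)-y+y^2/2|\le y^3/3$ for $y\ge0$ give
$$
\log\frac{f_\nu(x)}{\phi(x)}=\frac\varepsilon4(x^4-2x^2-1)+O(\varepsilon^2(1+x^6)),\qquad x\in\mathbb R.\tag{S1}
$$
Let $0\le x\le\nu^{1/8}$. Exponentiate (S1) and integrate over $[x,\nu^{1/4}]$, where its right side is bounded. The omitted tails are $O(e^{-c\sqrt\nu})=O(\varepsilon^2\phi(x))$. For the Student tail, this follows from $1-F_\nu(y)\le\Pr(s>4)+1-\Phi(y/2)$. Since
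$$
\int_x^\infty(y^4-2y^2-1)\phi(y)\,dy=(x^3+x)\phi(x),
$$
we obtain
$$
\Phi(x)-F_\nu(x)=\phi(x)\{h_0+O(\varepsilon^2(1+x)^7)\},\qquad h_0=\varepsilon(x^3+x)/4.
$$
On the other hand, $\Phi(x)-\Phi(x-h)=\phi(x)\{h+O((1+x)h^2)\}$ whenever $|h|(1+x)\le1$. Take $h_\pm=h_0\pm C_1\varepsilon^2(1+x)^7$ with $C_1$ large. For large $\nu$, monotonicity of $\Phi$ gives $x-h_+\le T(x)\le x-h_-$.

For $x>\nu^{1/8}$, the bound $|T(x)|\le x$ shows that the remainder is at most $C(1+x)^3\le C\varepsilon^2(1+x)^{19}$. Oddness completes the first expansion. The second follows from (S1) and the identity $\log T'=\log(f_\nu/\phi)+(T^2-x^2)/2$. ∎

**Lemma S2.** *Fix $\theta\in(0,1)$ and let $r=\lceil\theta^2\nu\rceil$. As $\nu\to\infty$, the variable $\sqrt{\nu/2}\,(Y-1)$ converges to $\mathrm N(0,1)$ in total variation for each of*
$$
Y=s,\qquad Y=v(s):=s-\varepsilon s(3s+1)/2,\qquad Y=1-\theta+\theta\chi_r^2/r.
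$$

*Proof.* Standardized chi-square densities converge locally uniformly to $\phi$, by Stirling's formula. Each standardized $Y$ is the image of a standardized chi-square variable under a smooth map. That map converges to $x\mapsto x$ or $x\mapsto-x$, together with its derivative, uniformly on compact sets. A change of variables shows that the lower limit of the densities is at least $\phi$. Scheffé's argument finishes the proof. ∎

### S1.2 A Polynomial That Cannot Vanish under a Gaussian Copula

For $\mathbf z\in\mathbb R^m$, define
$$
A=\frac1m\sum_k\mathrm{He}_2(z_k),\qquad B=\frac1m\sum_k\mathrm{He}_4(z_k),\qquad S=B-\alpha A^2+\beta A+\gamma,\tag{S2}
$$
where $\alpha=3-18\varepsilon$, $\beta=18\varepsilon$, and $\gamma=6\varepsilon+O(\varepsilon^2)$ is deterministic.

**Lemma S3.** *Suppose that $\nu\to\infty$ and $\nu\ll m$. There is $c>0$ such that, for all large $m$ and all $\mathbf R\in\mathcal Q^m(\lambda_0)$, we have $\|S\|_2\ge c\varepsilon^2$ under $\mathrm N_m(\mathbf 0,\mathbf R)$. If $\lambda_0>1/3$, the bound improves to $\|S\|_2\ge c\varepsilon^{3/2}$.*

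*Proof.* Consider any subsequence of dimensions and matrices along which $\|S\|_2=o(\varepsilon^{3/2})$. It suffices to show that then $\lambda_0\le1/3$ and $\liminf\|S\|_2/\varepsilon^2>0$.

Write $z_k=\mathbf v_k^\top\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathrm N_m(\mathbf 0,\mathbf I)$ and the unit vectors $\mathbf v_k$ are the columns of $\mathbf R^{1/2}$. Set
$$
\mathbf M=\frac1m\sum_k\mathbf v_k\mathbf v_k^\top=\frac{\mathbf R}m,\qquad\mathbf W=\frac1m\sum_k\mathbf v_k^{\otimes4},
$$
and let $\mathbf V$ be the symmetric tensor with entries
$$
V_{abcd}=(M_{ab}M_{cd}+M_{ac}M_{bd}+M_{ad}M_{bc})/3.
$$

Let $I_n$ be the linear map on symmetric tensors of order $n$ with $I_n(\mathbf v^{\otimes n})=\mathrm{He}_n(\mathbf v^\top\boldsymbol\xi)$ for unit $\mathbf v$. Different orders are orthogonal, and $\mathbb EI_n(\mathbf f)^2=n!\|\mathbf f\|_F^2$. The product formula gives
$$
I_2(\mathbf M)^2=I_4(\mathbf V)+4I_2(\mathbf M^2)+2\operatorname{tr}\mathbf M^2
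$$
(Nourdin and Peccati, 2012, Section 2.7). Since $A=I_2(\mathbf M)$ and $B=I_4(\mathbf W)$,
$$
\|S\|_2^2=24\|\mathbf W-\alpha\mathbf V\|_F^2+32\alpha^2\|\mathbf M^2-\omega\mathbf M\|_F^2+(\gamma-2\alpha\operatorname{tr}\mathbf M^2)^2,\tag{S3}
$$
where $\omega=\beta/(4\alpha)=(3/2+o(1))\varepsilon$.

The last term of (S3) forces $\operatorname{tr}\mathbf M^2=(1+o(1))\varepsilon$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf M$ with eigenvalue at least $\omega/2$, and let $r$ be its rank. Because $|x^2-\omega x|\ge(\omega/2)\operatorname{dist}(x,\{0,\omega\})$, the middle term forces
$$
\|\mathbf M-\omega\boldsymbol\Pi\|_F=o(\sqrt\varepsilon).
$$
Hence $\omega\sqrt r=(1+o(1))\sqrt\varepsilon$, and so
$$
r=(4/9+o(1))\nu,\qquad\theta:=\operatorname{tr}(\boldsymbol\Pi\mathbf M)=\omega r+o(\sqrt{r\varepsilon})\to2/3.
$$
The other $m-r$ eigenvalues of $\mathbf M$ are at least $\lambda_0/m$ and sum to $1-\theta$. Since $r/m\to0$, we conclude that $\lambda_0\le1/3$.

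Finally, pair the fourth-order tensors with $\boldsymbol\Pi\otimes\boldsymbol\Pi$, whose Frobenius norm is $r$. Jensen's inequality gives
$$
\langle\mathbf W,\boldsymbol\Pi\otimes\boldsymbol\Pi\rangle=\frac1m\sum_k|\boldsymbol\Pi\mathbf v_k|^4\ge\theta^2,
$$
whereas
$$
3\langle\mathbf V,\boldsymbol\Pi\otimes\boldsymbol\Pi\rangle=\theta^2+2\operatorname{tr}(\boldsymbol\Pi\mathbf M^2)\le\theta^2+2\operatorname{tr}\mathbf M^2.
$$
By Cauchy–Schwarz,
$$
r\|\mathbf W-\alpha\mathbf V\|_F\ge\theta^2-(1-6\varepsilon)(\theta^2+2\operatorname{tr}\mathbf M^2)=(6\theta^2-2+o(1))\varepsilon=(2/3+o(1))\varepsilon.
$$
Thus $\|\mathbf W-\alpha\mathbf V\|_F\ge(3/2+o(1))\varepsilon^2$, and (S3) completes the proof. ∎

### S1.3 Conditional Laws for Fixed Degrees of Freedom

Fix $\nu$, and let $\mathcal F$ be the family of laws of $T(\mu+\tau g)$ with $\mu\in\mathbb R$ and $\tau>0$. These laws have unbounded support. They are determined by their moments, since $|T(x)|\le|x|$.

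**Lemma S4.** *Let $(w,u)$ be a random pair such that $w$ has all moments, $|u|\le1$, and $\mathbb Eu^2>0$. Then the law of $w+yu$ belongs to $\mathcal F$ for at most countably many $y\in\mathbb R$.*

*Proof.* *Step 1: two moments parametrize $\mathcal F$ analytically.* Suppose that a nonzero function $f$ with Gaussian decay has the sign of a polynomial of degree at most two. Then $f$ cannot be orthogonal to all of $1,T,T^2$. Indeed, if $x_i$ are its at most two sign changes, then $f\prod_i(T-T(x_i))$ has constant sign and nonzero integral.

The difference of two distinct normal densities is such a function, and it is orthogonal to $1$. The same is true of any nonzero directional derivative of a normal density in $(\mu,\tau)$. Hence the map from $(\mu,\tau)$ to the first two moments of $T(\mu+\tau g)$ is injective and has nonsingular Jacobian.

All moments are real analytic in $(\mu,\tau)$, being integrals of functions of polynomial growth against a normal density. The map therefore has an open image $\Omega$, and the $j$th moment is an analytic function $\psi_j$ of the first two on $\Omega$.

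*Step 2: continuation in $y$.* Let $p(y)=(\mathbb E(w+yu),\mathbb E(w+yu)^2)$, and suppose that the lemma fails. Then the identities
$$
\mathbb E(w+yu)^j=\psi_j(p(y)),\qquad j\ge1,
$$
hold at uncountably many points of some component $J$ of the open set $p^{-1}(\Omega)$. By analyticity they hold throughout $J$. Thus $T^{-1}(w+yu)$ is nondegenerate normal for every $y\in J$. In particular, $w$ is unbounded.

Suppose that $J$ has a finite endpoint $y_0$. Then $T^{-1}(w+y_0u)$ is a limit of normal variables. It is not nondegenerate normal, because $p(y_0)\notin\Omega$, so it is constant. This would make $w$ bounded. Therefore $J=\mathbb R$.

*Step 3: the limit $y\to\infty$.* Write the law of $w+yu$ as that of $T(\mu_y+\tau_yg)$. Its second moment diverges, so $x_y=|\mu_y|+\tau_y\to\infty$. Along a sequence, $(\mu_y+\tau_yg)/x_y$ converges almost surely to a finite nonzero limit.

The Student tail is asymptotic to a constant times $x^{-\nu}$, while the normal hazard rate diverges. Hence $T(cx)-T(x)\to0$ as $x\to\infty$, locally uniformly in $c>0$. Along our sequence, it follows that
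$$
|w+yu|-T(x_y)\to0\quad\text{in probability}.
$$
Dividing by $y$ shows that $|u|$ is almost surely a constant $c>0$. Then $|w+yu|-cy\to w\operatorname{sign}(u)$, so $w\operatorname{sign}(u)$ is also constant. This contradicts the unboundedness of $w$. ∎

## S2. Proofs

For the lower bounds, we exhibit events that have high probability under (2) and uniformly small probability under every admissible component. Such events also have small probability under every mixture.

### Proof of Proposition 1

The inequality "$\ge$" is immediate. For the converse, let $\Delta^*$ be the supremum on the right and fix $\eta>0$. Theorem 2 of Jeong and Jeong (2026), applied with a constant kernel, says that finite mixtures are $L^1$-dense among mixtures over $\mathcal Q^m(\lambda_0)$. So at each $t$ there is a finite mixture within total variation $\Delta^*+\eta$ of the target. By Scheffé's lemma, it stays within $\Delta^*+2\eta$ on a neighborhood of $t$. Take a finite subcover and combine these mixtures by a continuous partition of unity. Convexity of the norm preserves the bound. ∎

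### Proof of Theorem 1

*Step 1: equicorrelated targets.* Fix $\nu$, and let $\mathbf P_m(\rho)$ have all off-diagonal entries equal to $\rho\in[0,1)$. Put
$$
\mathfrak m(\mathbf z)=\Big(\frac1m\sum_kz_k^j\Big)_{j\ge1}\in\mathbb R^{\mathbb N},
$$
and fix a metric for the product topology.

Write $G_k=\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_k$ with independent standard normals. By the conditional law of large numbers, $\mathfrak m(\mathbf Z)$ converges almost surely to the moment sequence of the member of $\mathcal F$ with $\mu=\sqrt{s\rho}\,g_0$ and $\tau=\sqrt{s(1-\rho)}$.

Given $\delta>0$, choose a compact set $\mathcal K$ of moment sequences from $\mathcal F$ that contains this limit with probability at least $1-\delta$. If $\eta_m\to0$ slowly enough, the event
$$
E_m=\{\mathbf z:\operatorname{dist}(\mathfrak m(\mathbf z),\mathcal K)\le\eta_m\}
$$
has probability at least $1-\delta-o(1)$ under (2).

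We claim that $\sup_{\mathbf R}\mathrm N_m(\mathbf 0,\mathbf R)(E_m)\to0$. Take any sequence of correlation matrices $\mathbf R$ of growing dimension, with $\mathbf Y\sim\mathrm N_m(\mathbf 0,\mathbf R)$. By the portmanteau theorem, it suffices to find a subsequence along which $\mathfrak m(\mathbf Y)$ has a limit law giving zero mass to $\mathcal K$. We may assume that $\|\mathbf R\|/m\to\ell\in[0,1]$.

If $\ell=0$, then (F1) shows that $\mathfrak m(\mathbf Y)$ tends to the moment sequence of $\mathrm N(0,1)$. This law is not in $\mathcal F$. Otherwise the increasing map $x\mapsto T(\mu+\tau x)$ would be the identity, and $F_\nu$ would be normal.

If $\ell>0$, let $\mathbf u$ be a top eigenvector of $\mathbf R$ with $|\mathbf u|^2=\|\mathbf R\|$. Then $\mathbf Y=\mathbf w+g\mathbf u$, where $\mathbf w\sim\mathrm N_m(\mathbf 0,\mathbf R-\mathbf u\mathbf u^\top)$ is independent of $g$. We have $|u_k|\le1$ and $\operatorname{Var}w_k\le1$. The array $(m^{-1}\sum_kw_k^iu_k^j)_{i,j\ge0}$ is therefore tight, and it converges in law along a subsequence.

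The set of moment arrays of probability laws on $\mathbb R\times[-1,1]$ is closed, by tightness and uniform integrability. So the limit is almost surely the moment array of some pair $(w,u)$ with $\mathbb Eu^2=\ell$, and this random array is independent of $g$. The limit of $\mathfrak m(\mathbf Y)$ is the moment sequence of $w+yu$, evaluated at $y=g$. By Lemma S4, it lies in $\mathcal K$ with probability zero.

This proves the claim. Since $\delta$ is arbitrary, $\Delta_m(\nu,\mathbf P_m(\rho);0)\to1$.

*Step 2: general targets.* Suppose that the theorem fails, so that $\Delta_m(\nu_m,\mathbf P_m;0)\le1-\delta$ along a subsequence. We may assume that $\nu_m\to\nu\in[\nu_1,\nu_2]$.

Partition $[-1,1]$ into short intervals, and color each pair of coordinates by the interval containing its correlation. Ramsey's theorem yields principal submatrices of $\mathbf P_m$, of orders tending to infinity, whose off-diagonal entries differ by $o(1)$. Along a further subsequence, these entries converge uniformly to some $\rho$. Positive semidefiniteness gives $\rho\ge0$, and the eigenvalue bound gives $\rho\le1-\lambda$.

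Fix $n$ and retain $n$ of the selected coordinates. Their copula converges to $C_\nu(\cdot\,;\mathbf P_n(\rho))$ in total variation, by Scheffé's lemma. Marginalization preserves the class of Gaussian copula mixtures and cannot increase total variation. Hence $\Delta_n(\nu,\mathbf P_n(\rho);0)\le1-\delta$ for every $n$, contradicting Step 1. ∎

### Proof of Theorem 2

**Part (i).** The matrix (3) belongs to $\mathcal Q^m(\lambda_0)$. A draw from the resulting mixture is
$$
Y_k=\sqrt\theta\,\mathbf u_k^\top\boldsymbol\xi+\sqrt{1-\theta}\,g_k,\qquad\boldsymbol\xi\sim\mathrm N_r(\mathbf 0,\mathbf I),
$$
with all ingredients independent. Put $b=\theta|\boldsymbol\xi|^2/r$ and $v=b+1-\theta$. Given $\boldsymbol\xi$, the $Y_k$ are i.i.d. with a density $q_v$ that depends on $\boldsymbol\xi$ only through $v$. Given $s$, the $Z_k$ are i.i.d. with a density $p_s$.

By Lemma S2, the two latent variables can be coupled so that $v=v(s)$ with probability tending to one. Fix $L>0$. We compare $p_s$ and $q_v$ when $v=v(s)$ and $|s-1|\le L\sqrt\varepsilon$, allowing constants to depend on $L$.

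*The Student density.* Let $|z|\le\log\nu$ and $x=T^{-1}(z)$. For large $\nu$, Lemma S1 gives first $|x|\le2\log\nu$ and then $x=z+\varepsilon(z^3+z)/4+O_*(\varepsilon^2)$. Therefore
$$
\begin{aligned}
p_s(z)=\frac{\phi_s(x)}{T'(x)}&=\phi_s(z)\Big\{1-\frac{\varepsilon(z^4+z^2)}{4s}+\frac{\varepsilon(3z^2+1)}4+O_*(\varepsilon^2)\Big\}\\
&=\phi_s(z)-\frac{\varepsilon s(3s+1)}4\phi_s''(z)-\frac{\varepsilon s^3}4\phi_s^{(4)}(z)+O_*(\varepsilon^2)\phi_s(z).
\end{aligned}
$$
Since $\partial_s\phi_s=\phi_s''/2$, replacing $s$ by $v=v(s)$ absorbs the second-derivative term:
$$
p_s=\phi_v-\frac{\varepsilon v^3}4\phi_v^{(4)}+O_*(\varepsilon^2)\phi_v\qquad\text{on }[-\log\nu,\log\nu].\tag{S4}
$$

*The mixture density.* One coordinate of $\sqrt r\,\mathbf u_k$ has density $c_r(1-y^2/r)_+^{(r-3)/2}$, where
$$
c_r=(2\pi)^{-1/2}\{1-3/(4r)+O(r^{-2})\}.
$$
For large $r$, this density is at most $C\phi(y)$ and equals
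$$
\phi(y)\{1-\mathrm{He}_4(y)/(4r)+O_*(r^{-2})\}.
$$
The expansion follows from Taylor's formula for $|y|\le r^{1/4}$, and from the bound $C\phi$ elsewhere.

Now scale by $\sqrt b$ and convolve with $\phi_{1-\theta}$. The convolution of $O_*(1)\phi_b$ with $\phi_{1-\theta}$ is $O_*(1)\phi_v$, by the formula for a conditional normal law. We obtain $q_v\le C\phi_v$ and
$$
q_v=\phi_v-\frac{b^2}{4r}\phi_v^{(4)}+O_*(\varepsilon^2)\phi_v.\tag{S5}
$$

*Comparison.* Let $a=v-1=O(\sqrt\varepsilon)$. Since $b=\theta+a$ and $\theta^2/r=\varepsilon+O(\varepsilon^2)$,
$$
\varepsilon v^3-b^2/r=\varepsilon(3-2/\theta)a+O(\varepsilon^2).
$$
On $[-\log\nu,\log\nu]$ we have $p_s\ge\phi_v/2$. Outside this interval, both densities have mass $O(e^{-c\log^2\nu})=O(\varepsilon^4)$. Using $(\sqrt p-\sqrt q)^2\le(p-q)^2/p$, together with (S4), (S5), and subadditivity of the squared Hellinger distance, we get
$$
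d_{\rm TV}(p_s^{\otimes m},q_v^{\otimes m})^2\le m\int(\sqrt{p_s}-\sqrt{q_v})^2\le Cm\{(3-2/\theta)^2\varepsilon^3+\varepsilon^4\}.
$$
The right side tends to zero when $\nu\gg m^\kappa$, because $\theta=2/3$ if $\lambda_0\le1/3$. Thus $\limsup\Delta_m\le\Pr(\sqrt2|g|>L)$. Let $L\to\infty$.

**Part (ii).** For $s\in[1/2,2]$, let $\mu_j(s)=\mathbb ET(\sqrt s\,g)^j$. Lemma S1 gives
$$
\mu_2=s-\tfrac\varepsilon2(3s^2+s)+\varepsilon^2\ell_1(s),\qquad\mu_4=3s^2-\varepsilon(15s^3+3s^2)+\varepsilon^2\ell_2(s).
$$
Each $\ell_i(s)$ is the integral against $\phi_s$ of an $O_*(1)$ function that does not depend on $s$. Differentiating $\phi_s$ in $s$ shows that $\ell_i$ is bounded and Lipschitz, uniformly in large $\nu$. It follows that
$$
\mu_4-3\mu_2^2=-6\varepsilon\mu_2^3+\varepsilon^2\ell(s)
$$
for another uniformly bounded and Lipschitz function $\ell$.

Hence the conditional means of the statistics $A$ and $B$ in (S2), given $s$, are
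$$
a=\mu_2-1,\qquad b=3a^2-6\varepsilon(1+a)^3+\varepsilon^2\ell(s).
$$
Choose $\gamma=6\varepsilon-\varepsilon^2\ell(1)$ in (S2). Both $s-1$ and $a$ are $O_P(\sqrt\varepsilon)$, so
$$
b-\alpha a^2+\beta a+\gamma=-6\varepsilon a^3+\varepsilon^2\{\ell(s)-\ell(1)\}=O_P(\varepsilon^{5/2}).
$$
By (F1) and $\|\mathbf P\|\le\Lambda$, both $A-a$ and $B-b$ are $O_P(m^{-1/2})$. Therefore
$$
S(\mathbf Z)=O_P(\varepsilon^{5/2}+m^{-1/2}).
$$

Let $\delta_m=\varepsilon^2$ if $\lambda_0\le1/3$, and $\delta_m=\varepsilon^{3/2}$ otherwise. Since $\nu\ll m^\kappa$, we can choose $u_m$ with
$$
\varepsilon^{5/2}+m^{-1/2}\ll u_m\ll\delta_m.
$$
The event $\{|S|\le u_m\}$ has probability tending to one under (2). By Lemma S3 and (F2), its probability is at most $C(u_m/\delta_m)^{1/4}\to0$ under every $\mathrm N_m(\mathbf 0,\mathbf R)$ with $\mathbf R\in\mathcal Q^m(\lambda_0)$. ∎

### Proof of Theorem 3

**Part (i).** Put $\eta=\sqrt m\,\varepsilon$, so that $\eta\to0$.

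*Step 1: removing $T$.* Condition on $s\in[1/2,2]$. Let $\mathbf X=\sqrt s\,\mathbf G$ and $\mathbf e=\mathbf Z-\mathbf X$. A change of variables and Gaussian integration by parts give
$$
\mathrm{KL}(\mathbf Z\,\|\,\mathbf X)=\tfrac12\mathbb E[\mathbf e^\top(s\mathbf P)^{-1}\mathbf e]+\sum_k\mathbb E[T'(X_k)-1-\log T'(X_k)].
$$
We have $y-1-\log y\le(\log y)^2/2$ for $0<y\le1$. Lemma S1 therefore bounds the divergence by $Cm\varepsilon^2$. Pinsker's inequality and averaging over $s$ yield
$$
d_{\rm TV}(\mathbf Z,\sqrt s\,\mathbf G)\to0.\tag{S6}
$$

*Step 2: the mixing distribution.* Fix $\theta\in(0,1)$ and $\lambda'$ with $(1-\theta)\lambda>\lambda'>\lambda_0$. Let $r=\lceil\theta^2\nu\rceil$ and $\boldsymbol\Sigma=(1-\theta)\mathbf P$. For independent $\mathbf v_1,\dots,\mathbf v_r\sim\mathrm N_m(\mathbf 0,\mathbf P)$, set
$$
\mathbf D_i=\frac\theta r\operatorname{diag}(v_{i1}^2-1,\dots,v_{im}^2-1),\qquad\mathbf D=\sum_{i=1}^r\mathbf D_i,\qquad\mathbf R=\boldsymbol\Sigma-\mathbf D+\frac\theta r\sum_{i=1}^r\mathbf v_i\mathbf v_i^\top.
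$$
The diagonal entries of $\mathbf R$ equal one. With $\mathbf D'=\mathbf D-\mathbf D_1$, the fourth-moment bound for independent sums gives
$$
\mathbb E\operatorname{tr}\mathbf D^4+\mathbb E\operatorname{tr}(\mathbf D')^4+\mathbb E\|\mathbf D_1\|_F^2\le Cm/r^2\le C\eta^2.\tag{S7}
$$
Thus $\boldsymbol\Sigma-\mathbf D\succeq\lambda'\mathbf I$ with probability tending to one. When this fails, redefine $\mathbf R=\mathbf I$. Then $\mathbf R\in\mathcal Q^m(\lambda_0)$ always.

Outside the exceptional event, a draw from the mixture is $\sqrt{\theta/r}\sum_i\xi_i\mathbf v_i+\mathbf Y$. Here $\boldsymbol\xi\sim\mathrm N_r(\mathbf 0,\mathbf I)$ is independent of the $\mathbf v_i$, and given these variables, $\mathbf Y\sim\mathrm N_m(\mathbf 0,\boldsymbol\Sigma-\mathbf D)$.

An orthogonal transformation of the index $i$ preserves both $\mathbf D$ and the joint law of the $\mathbf v_i$. Conditioning on $\boldsymbol\xi$ and rotating, we may therefore write the draw as
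$$
\sqrt{\theta/r}\,|\boldsymbol\xi|\,\mathbf v_1+\mathbf Y.\tag{S8}
$$
Let $\mathcal E=\{\operatorname{tr}(\mathbf D')^4\le\eta\}$. By (S7), $\Pr(\mathcal E)\to1$. By (F4) and (S7), replacing $\mathbf D$ with $\mathbf D'$ and conditioning on $\mathcal E$ changes the joint law of $(\boldsymbol\xi,\mathbf v_1,\mathbf Y)$ by $o(1)$ in total variation. After this change, $\mathbf Y$ is independent of $(\boldsymbol\xi,\mathbf v_1)$ and has law
$$
Q=\mathbb E[\mathrm N_m(\mathbf 0,\boldsymbol\Sigma-\mathbf D')\mid\mathcal E].
$$

*Step 3: removing the diagonal correction.* Let $\tilde{\mathbf D}$ be an independent copy of $\mathbf D'$, with corresponding event $\tilde{\mathcal E}$. Gaussian integration gives
$$
1+\chi^2(Q\,\|\,\mathrm N_m(\mathbf 0,\boldsymbol\Sigma))=\mathbb E[\det(\mathbf I-\mathbf N)^{-1/2}\mid\mathcal E\cap\tilde{\mathcal E}],\qquad\mathbf N=\boldsymbol\Sigma^{-1}\mathbf D'\boldsymbol\Sigma^{-1}\tilde{\mathbf D}.
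$$
Let $\mathbf d$ and $\tilde{\mathbf d}$ be the diagonals of $\mathbf D'$ and $\tilde{\mathbf D}$, and let $\Gamma_{jk}=((\boldsymbol\Sigma^{-1})_{jk})^2$. The row sums of $\boldsymbol\Gamma$ are the diagonal entries of $\boldsymbol\Sigma^{-2}$, so $\|\boldsymbol\Gamma\|\le C$. On $\mathcal E\cap\tilde{\mathcal E}$,
$$
\operatorname{tr}\mathbf N=\mathbf d^\top\boldsymbol\Gamma\tilde{\mathbf d},\qquad\|\mathbf N\|_F^2\le C\sum_{j,k}d_j^2\Gamma_{jk}\tilde d_k^2\le C\eta.
$$
The power series of the log-determinant now gives
$$
\det(\mathbf I-\mathbf N)^{-1/2}\le\exp(\mathbf d^\top\mathbf w+C\eta),\qquad\mathbf w=\boldsymbol\Gamma\tilde{\mathbf d}/2.
$$

Fix $\tilde{\mathbf d}$ in $\tilde{\mathcal E}$. By Cauchy–Schwarz, $\varepsilon|\mathbf w|^2\le C\varepsilon\sqrt{m\eta}=C\eta^{3/2}$. Let $\zeta_k$ be the eigenvalues of $\mathbf P^{1/2}\operatorname{diag}(\mathbf w)\mathbf P^{1/2}$, so that $\sum_k\zeta_k^2\le\Lambda^2|\mathbf w|^2$. Without conditioning on $\mathcal E$, the variable $\mathbf d^\top\mathbf w$ has the law of
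$$
\sum_{i=2}^r\sum_{k=1}^m\frac{\theta\zeta_k}r(g_{ik}^2-1),
$$
with independent standard normals $g_{ik}$. The coefficients tend to zero uniformly, and $\log\mathbb Ee^{y(g^2-1)}\le2y^2$ for $|y|\le1/4$. Hence $\mathbb Ee^{\mathbf d^\top\mathbf w}\le\exp(C\eta^{3/2})$. It follows that
$$
1+\chi^2(Q\,\|\,\mathrm N_m(\mathbf 0,\boldsymbol\Sigma))\le e^{C\eta}/\Pr(\mathcal E)\to1.
$$

The law of (S8) is thus within $o(1)$ of that of $(1-\theta+\theta|\boldsymbol\xi|^2/r)^{1/2}\mathbf G$. Lemma S2 and (S6) finish the proof of part (i).

**Part (ii).** Consider the polynomial
$$
\Psi(\mathbf z)=\frac1m\sum_{j,k}P_{jk}\,\mathrm{He}_3(z_j)(z_k-P_{jk}z_j).
$$
By Hermite orthogonality, it has mean zero under every Gaussian copula. We show that under (2) it concentrates at a positive value of order $\varepsilon$.

Let $(g_1,g_2)$ be a standard normal pair with correlation $\rho$. For odd $f,h\in L^2(\phi)$, Mehler's formula gives
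$$
\mathbb E[f(g_1)\{h(g_2)-\rho h(g_1)\}]=\sum_{n=3,5,\dots}f_nh_n(\rho^n-\rho).\tag{S9}
$$
This bilinear form vanishes for linear $h$ and is bounded in absolute value by $|\rho|\,\|f\|_2\|h\|_2$.

Condition on $s\in[1/2,2]$ and put $\delta=|s-1|+\varepsilon$. Take $h(x)=T(\sqrt s\,x)$ and $f=\mathrm{He}_3\circ h$. By Lemma S1, with errors measured in $L^2(\phi)$,
$$
f=\mathrm{He}_3+O(\delta),\qquad h=(\text{a linear function})-\tfrac\varepsilon4\mathrm{He}_3+O(\varepsilon\delta).
$$
Thus (S9) equals $\frac32\varepsilon(\rho-\rho^3)+O(\varepsilon\delta|\rho|)$. Since $\|\mathbf P\|_F^2\le\Lambda m$,
$$
\mathbb E[\Psi(\mathbf Z)\mid s]=d_m+O(\varepsilon\delta),\qquad d_m=\frac{3\varepsilon}{2m}\sum_{j\ne k}P_{jk}^2(1-P_{jk}^2).
$$
We have $|P_{jk}|\le1-\lambda$ for $j\ne k$, so the assumption on $\mathbf P$ gives $d_m\ge c\varepsilon$.

For the conditional variance, write $\mathrm{He}_3(\mathbf z)$ for the coordinatewise image and compute
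$$
m\,\partial_j\Psi=\mathrm{He}_3'(z_j)(\mathbf P\mathbf z)_j+(\mathbf P\,\mathrm{He}_3(\mathbf z))_j-(\mathbf P^2)_{jj}(4z_j^3-6z_j).
$$
Given $s\le2$, the vector $\mathbf Z$ is an odd $\sqrt{2\Lambda}$-Lipschitz function of a standard Gaussian vector. By (F3), each fixed moment of $Z_j$ and of $(\mathbf P\mathbf Z)_j$ is uniformly bounded. Also, $|\mathbf P\,\mathrm{He}_3(\mathbf Z)|\le\Lambda|\mathrm{He}_3(\mathbf Z)|$. Hence $\mathbb E[|\nabla\Psi(\mathbf Z)|^2\mid s]\le C/m$, and (F3) gives $\operatorname{Var}(\Psi(\mathbf Z)\mid s)\le C/m$. Therefore
$$
\Psi(\mathbf Z)-d_m=O_P(\varepsilon^{3/2}+m^{-1/2}).
$$

Choose $u_m$ with $\varepsilon^{3/2}+m^{-1/2}\ll u_m\ll\varepsilon$. The event $\{|\Psi-d_m|\le u_m\}$ has probability tending to one under (2). Under any Gaussian copula, $\|\Psi-d_m\|_2\ge d_m$, so (F2) bounds its probability by $C(u_m/\varepsilon)^{1/4}\to0$. ∎

### Proof of Theorem 4

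**Part (i).** Given $s\in[1/2,2]$, fact (F4) bounds the distance between $\mathrm N_m(\mathbf 0,s\mathbf P)$ and $\mathrm N_m(\mathbf 0,\mathbf P)$ by $C\sqrt m\,|s-1|$. This tends to zero in probability when $\nu\gg m$. Now apply (S6).

**Part (ii).** Choose $\eta\to0$ so slowly that $\eta^3m\varepsilon\to\infty$ and $\log H\ll\eta^2m\sqrt\varepsilon$. Given components $\mathbf R_1,\dots,\mathbf R_H$, put $F_h=\|\mathbf R_h\|_F$, and call $h$ large if $F_h>\eta m\sqrt\varepsilon$. With $A$ as in (S2), define
$$
E=\{|A|>\sqrt{\eta\varepsilon}\}\cap\bigcap_{h\text{ large}}\{\mathbf z^\top\mathbf R_h\mathbf z\le\eta F_h^2\}.
$$
If $h$ is not large, then under component $h$ the statistic $A$ has mean zero and variance $2F_h^2/m^2\le2\eta^2\varepsilon$. So $E$ has probability at most $2\eta$. If $h$ is large, then $\mathbf z^\top\mathbf R_h\mathbf z$ has mean $F_h^2$ under component $h$, and (F2) bounds the probability of $E$ by $C\eta^{1/4}$.

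Under (2), Lemma S1 and (F1) give $A=s-1+O_P(\varepsilon+m^{-1/2})$. Thus $A/\sqrt{2\varepsilon}$ is asymptotically standard normal, and the first condition in $E$ holds with probability tending to one.

Now condition on $s\le2$. As above, $\mathbf Z$ is an odd $\sqrt{2\Lambda}$-Lipschitz function of a standard Gaussian vector, so (F3) gives $\mathbb E[\mathbf Z\mathbf Z^\top\mid s]\preceq2\Lambda\mathbf I$. Uniformly over large $h$, the variable $|\mathbf R_h^{1/2}\mathbf Z|$ therefore has conditional mean at most $\sqrt{2\Lambda m}=o(\sqrt\eta\,F_h)$. Its Lipschitz constant is at most $\sqrt{2\Lambda F_h}$. For large $m$, (F3) yields
$$
\Pr(\mathbf Z^\top\mathbf R_h\mathbf Z>\eta F_h^2\mid s)\le\exp\Big(-\frac{\eta F_h}{16\Lambda}\Big)\le\exp\Big(-\frac{\eta^2m\sqrt\varepsilon}{16\Lambda}\Big).
$$
A union bound over $h$, together with $\Pr(s\le2)\to1$, shows that $\Pr(\mathbf Z\in E)\to1$ uniformly in the components. ∎
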